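# A Short Proof that Influence Is a Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a large multiagent system often interacts directly with only a few state variables. Influence-based abstraction keeps these variables and replaces the rest by a conditional distribution, the influence. Oliehoek, Witwicki and Kaelbling (2021) proved that the resulting local model has exactly the best-response value of the original game. Their proof relates the beliefs of the two models and then compares value functions backward in time. We prove the same theorem, including intra-stage dependencies and stochastic policies, without beliefs or value functions. For any fixed policy, the joint distribution of the augmented local state and the agent's history obeys the same forward recursion in both models. Every policy therefore has the same expected return in both.

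## 1. Introduction

Planning among other agents becomes easier when most of their behavior can be ignored. A shopkeeper needs to know when a delivery is likely to arrive, but not how the supplier routes its trucks. *Influence-based abstraction (IBA)* makes this precise for factored partially observable stochastic games (Oliehoek, Witwicki, & Kaelbling, 2012, 2021). It gives one agent an *influence-augmented local model (IALM)*, and its central theorem says that planning in this model loses no value.

The only complete proof of the general theorem that we know of is in the 2021 article, which we call OWK. It derives reward and observation formulas for each model, factorizes the global belief, proves four lemmas that compare predictions, and ends with an induction over the Bellman equation.

This paper compares the two models one policy at a time and optimizes only at the end. This has three benefits:

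1. The proof reduces to one identity about a single stage, followed by a forward induction of a few lines in the manner of Derman and Strauch (1966).
2. Intra-stage dependencies need no separate treatment.
3. The conclusion holds for every policy, and equality of the local beliefs and of the Q-values follows from it.

Sections 2 and 3 restate the definitions of OWK. Section 4 contains the proof, which uses no result from OWK or elsewhere. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Background

All sets are finite. A prime marks a variable of the next stage.

### 2.1 Factored POSGs

**Definition 1 (Factored POSG).** In a *factored partially observable stochastic game* with horizon $H$, a state $s$ is a tuple of *factors*, and $s^0$ has a given distribution $b^0$. Each stage $t=0,\dots,H-1$ runs as follows.

- Each agent $j$ independently draws an action $a_j^t$ from its policy $\pi_j(\cdot\mid h_j^t)$. Here $h_j^t=(a_j^0,o_j^1,\dots,a_j^{t-1},o_j^t)$ is its *action-observation history (AOH)*.
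- The state $s^{t+1}$ is drawn from a product of *conditional probability tables (CPTs)*, one per factor. The parents of a factor may be stage-$t$ factors, stage-$t$ actions, and other stage-$(t+1)$ factors. The resulting *transition graph* is acyclic. Its edges within stage $t+1$ are the *intra-stage dependencies*.
- The observations $o_j^{t+1}$ are drawn jointly, given the actions and $s^{t+1}$, and each agent earns a reward.

### 2.2 Best Responses and Local-Form Models

We fix an agent $i$ and arbitrary policies $\pi_{-i}$ for the others. We drop the index $i$, so that $a,o,h,\pi$ belong to this agent.

**Definition 2 (Local-form model).** A *local-form model* splits the state as $s=\langle x,y\rangle$, into *modeled* factors $x$ and *non-modeled* factors $y$, such that:

1. the reward of agent $i$ has the form $R(x,a,x')$;
2. the distribution of its observation, given all actions and $s'$, has the form $O(o\mid a,x')$.

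Write $P^\pi$ and $\mathbf E^\pi$ for probability and expectation in the game under $(\pi,\pi_{-i})$. With discount factor $\gamma\in[0,1]$, the return of $\pi$ and the *best-response value* are

$$
J(\pi)=\sum_{t=0}^{H-1}\gamma^t\,\mathbf E^\pi\!\left[R(x^t,a^t,x^{t+1})\right],
\qquad V(\pi_{-i})=\max_\pi J(\pi). \tag{1}
$$

The *global-form best-response model* of OWK is this same process, written as a partially observable Markov decision process (POMDP) with hidden state $\langle s^t,h_{-i}^t\rangle$.

## 3. Influence-Based Abstraction

We go directly to the general construction, which allows intra-stage dependencies (OWK, Section 5).

### 3.1 Influence Sources and D-Separating Sets

A node of the transition graph is *external* if it is a non-modeled factor or another agent's action.

**Definition 3 (Influence sources).** A *source* is an external node that is an ancestor of some factor of $x'$. It is *direct* if it is a parent of such a factor, and *indirect* otherwise. We write $u$ for the direct sources and $v$ for the indirect ones.

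Sorted by type, the same variables $\langle u,v\rangle$ consist of current factors $y_{\rm src}$, actions $a_{\rm src}$ and next-stage factors $y'_{\rm src}$. Let $h_{\rm src}$ be the AOHs of the agents that choose $a_{\rm src}$, and put

$$
e^t=\langle y^t_{\rm src},h^t_{\rm src}\rangle .
$$

To predict $e^t$, the local model retains a part $D^{t+1}$ of the local history up to stage $t$.

**Definition 4 (D-separating sets).** Let $D^1$ be a function of $x^0$, and let $D^{t+2}=d(x^t,a^t,x^{t+1},D^{t+1})$ for an update function $d$. These sets are *d-separating* if there are distributions $\mu^t(\cdot\mid D)$ such that

$$
P^\pi(e^t=e\mid x^t,D^{t+1},h^t)=\mu^t(e\mid D^{t+1}) \tag{2}
$$

for all $\pi$ and $t<H$, whenever the conditioning event has positive probability.

Averaging (2) shows that $\mu^t$ is the conditional distribution of $e^t$ given $D^{t+1}$. At values of $D$ that no policy reaches, any distribution may be used.

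OWK state (2) without naming a policy for agent $i$, and the quantifier over $\pi$ adds no assumption. The probability of a play up to stage $t$ involves $\pi$ only through $\prod_{k<t}\pi(a^k\mid h^k)$. This factor is a function of $h^t$, so it cancels on the left of (2). Hence (2) holds for all policies once it holds for the uniformly random one.

### 3.2 The Influence-Augmented Local Model (IALM)

We abbreviate four products, leaving out their arguments:

- $C_{\rm olaf}$ is the product of the CPTs of the factors of $x'$ with no external parent (the *only-locally-affected* factors). It depends only on $x,a,x'$.
- $C_{\rm nlaf}$ is the product of the CPTs of the other factors of $x'$ (the *non-locally-affected* factors). It depends only on $x,a,x',u$.
- $C_{\rm src}$ is the product of the CPTs of $y'_{\rm src}$. An external parent of a source is a source, so it depends only on $x,a,x',u,v$.
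- $\pi_{\rm src}$ is the product of $\pi_j(a_j\mid h_j)$ over the actions in $a_{\rm src}$.

**Definition 5 (Influence).** The *influence point* $I(\pi_{-i})=(I^1,\dots,I^H)$ is given by

$$
I^{t+1}(u\mid D,x,a,x')=\sum_v C_{\rm src}\sum_{h_{\rm src}}\pi_{\rm src}\;\mu^t(y_{\rm src},h_{\rm src}\mid D). \tag{3}
$$

This is the explicit formula that OWK give in their equation (5.3) and use in their proof.[^1]

**Definition 6 (IALM).** The *IALM* is the POMDP with states $z^t=\langle x^t,D^{t+1}\rangle$, observation function $O$, reward function $R$, and transitions

$$
\bar T^t(z'\mid z,a)=\mathbf 1\{D'=d(x,a,x',D)\}\;C_{\rm olaf}\sum_u C_{\rm nlaf}\,I^{t+1}(u\mid D,x,a,x'), \tag{4}
$$

where $z=\langle x,D\rangle$ and $z'=\langle x',D'\rangle$. The initial state $z^0$ is distributed as in the game.

The agent has the same actions and observations in both models, so a policy for one is a policy for the other. Write $\bar P^\pi$ for probability in the IALM and $\bar J(\pi)$ for the return, defined as in (1). The value of the IALM is $V(I(\pi_{-i}))=\max_\pi\bar J(\pi)$.

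[^1]: OWK also denote (3) as a conditional probability, but $x'$ enters only as an argument of CPTs and must not be treated as evidence. For example, let a fair bit $y$ be copied along $y\to x_1'\to y'\to x_2'$. Conditioning the sources on $x_1'$ would make (4) give weight one to both $x'=(0,0)$ and $x'=(1,1)$. Formula (3) gives each the correct weight $1/2$.

## 4. Sufficiency of Influence-Based Abstraction

The last assertion below is Theorem 1 of OWK.

**Theorem 1.** *Consider any finite-horizon local-form model, any policies $\pi_{-i}$, and any d-separating sets. Then $\bar J(\pi)=J(\pi)$ for every policy $\pi$ of agent $i$. In particular, the optimal policies of the IALM are exactly the best responses to $\pi_{-i}$, and*

$$
V(I(\pi_{-i}))=V(\pi_{-i}).
$$

Section 4.1 shows that a single stage of the game has the probabilities that the IALM prescribes. Section 4.2 chains the stages together.

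### 4.1 Sufficiency for Predicting One Stage

At a given stage $t<H$, let $z,h,a,z',o$ denote values of $z^t,h^t,a^t,z^{t+1},o^{t+1}$.

**Lemma 1.** *In the game, for every policy $\pi$ and every stage $t<H$,*

$$
P^\pi(z,h,a,z',o)=P^\pi(z,h)\;\pi(a\mid h)\;\bar T^t(z'\mid z,a)\;O(o\mid a,x'). \tag{5}
$$

*Proof.* If $P^\pi(z,h)=0$, both sides vanish. Otherwise, first condition on a complete *past* that is consistent with $z,h$, meaning the states $s^0,\dots,s^t$ and the stage-$t$ AOHs of all agents. By Definitions 1 and 2, the conditional probability of $(a,a_{-i},s',o)$ is

$$
\pi(a\mid h)\;O(o\mid a,x')\;\prod_{j\ne i}\pi_j(a_j\mid h_j)\;\prod(\text{all CPTs}).
$$

Sum out the nodes of $a_{-i}$ and $y'$ that are not sources, children before parents. No child of such a node is a source or a factor of $x'$, since the node would then be a source itself. So when its turn comes, the node occurs only in its own CPT or policy term, which sums to one. Summing over the remaining nodes $a_{\rm src},y'_{\rm src}$ gives

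$$
P^\pi(a,x',o\mid\text{past})=\pi(a\mid h)\,O(o\mid a,x')\sum_{a_{\rm src},\,y'_{\rm src}}C_{\rm olaf}\,C_{\rm nlaf}\,C_{\rm src}\,\pi_{\rm src}. \tag{6}
$$

Now average (6) over the past, given $z,h$. The only argument on the right that varies is $e^t=\langle y_{\rm src},h_{\rm src}\rangle$, and by (2) it has distribution $\mu^t(\cdot\mid D)$. The variables $y_{\rm src},a_{\rm src},y'_{\rm src}$ are the variables $u,v$, so the sum in (6) becomes

$$
\sum_{u,\,v,\,h_{\rm src}}C_{\rm olaf}\,C_{\rm nlaf}\,C_{\rm src}\,\pi_{\rm src}\;\mu^t(y_{\rm src},h_{\rm src}\mid D)
\;\overset{(3)}{=}\;C_{\rm olaf}\sum_u C_{\rm nlaf}\,I^{t+1}(u\mid D,x,a,x').
$$

The deterministic update of $D$ supplies the indicator in (4). Multiplying by $P^\pi(z,h)$ yields (5). ∎

### 4.2 Proof of Theorem 1: Sufficiency for Predicting Value

Fix $\pi$. The game satisfies (5) by Lemma 1. The IALM satisfies (5) by its definition, with $\bar P^\pi$ in place of $P^\pi$.

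Thus, if $(z^t,h^t)$ has the same distribution in both models, then so does

$$
(z^t,\,h^t,\,a^t,\,z^{t+1},\,o^{t+1}), \tag{7}
$$

and hence so does $(z^{t+1},h^{t+1})$, which is a function of (7). At $t=0$ the distributions agree, by Definition 6 and because $h^0$ is empty. By induction, (7) has the same distribution in both models at every stage.

The reward $R(x^t,a^t,x^{t+1})$ is also a function of (7). Therefore $J(\pi)$ and $\bar J(\pi)$ agree term by term. Maximizing over $\pi$ completes the proof. ∎

### 4.3 Consequences for Beliefs and Q-Values

The belief-level statements on which OWK build their proof can now be read off.

**Corollary 1.** *The two models have the same reachable AOHs. At each of them, they have the same posterior over $z^t$ and the same optimal Q-values.*

*Proof.* Let $\pi$ be uniformly random, so that every reachable AOH has positive probability. Conditioning the common distribution of (7) shows that the models agree on $P(z\mid h)$, on $P(o\mid h,a)$, and on the expected reward $r(h,a)$. These quantities do not depend on $\pi$, by the cancellation noted after Definition 4. The last two are the only inputs of the Bellman recursion

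$$
Q^t(h,a)=r(h,a)+\gamma\sum_o P(o\mid h,a)\max_{a'}Q^{t+1}\big((h,a,o),a'\big),\qquad Q^H=0,
$$

in which the sum runs over observations of positive probability. ∎

So the theorem also holds when the two values are defined by dynamic programming from the initial beliefs, as in OWK.

## 5. Related Work

### 5.1 Earlier Treatments of Influence

The framework and the theorem are due to Oliehoek et al. (2012), and OWK supplied the complete proof and the extension to intra-stage dependencies. The closest predecessor of our Lemma 1 is their Lemma 1, which also discards irrelevant variables and then applies d-separation. Their calculation takes place inside a factorized global belief. Ours conditions on the complete past, where the distribution is a plain product of tables, and averages once.

The two lemmas also differ in what they retain. Theirs predicts $(x^t,x^{t+1})$, so further lemmas and a backward induction are needed to reach the value. Ours retains the d-separating set and the AOH, so its output at one stage is its input at the next. In addition, OWK use the local belief both as a posterior in the game and as the result of filtering in the IALM. Our proof does not need this identification, and Corollary 1 establishes it.

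Later work cites OWK for exactness (He, Suau, & Oliehoek, 2020; Congeduti, Mey, & Oliehoek, 2021; Suau, He, Spaan, & Oliehoek, 2022; Alcedo, Lima, & Alami, 2026). He et al. and Suau et al. treat the IALM as a simulator that draws the sources and then takes a local step, a view that underlies our proof too. Suau et al. write down the one-stage formula for sources in the preceding stage, conditioned on the entire local history. They also study the invariance of the influence across policies.

When $D^{t+1}$ is the entire local history, the simulator reproduces the distribution of whole local trajectories. One might hope to prove Theorem 1 that way, but for general d-separating sets the trajectories can differ.

*Example.* Take one agent with one action and one observation, and let $H=3$. Let $y$ be a fair bit that never changes, let $x^0=0$, and let $x^{t+1}$ be $y$ times a fresh fair bit. The choice $D^{t+1}=x^t$ satisfies (2), because $h^t$ is constant. Given $x^1=1$ and $x^2=0$, the probability of $x^3=1$ is $1/2$ in the game. In the IALM it is $\tfrac12P(y=1\mid x^2=0)=1/6$.

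This is why the proof compares the tuples (7).

### 5.2 Origins of the Technique

Both ingredients of the proof are classical. Summing out nodes that are not ancestors of the variables of interest is barren node removal (Shachter, 1986). The forward induction is the one by which Derman and Strauch (1966) replace a history-dependent policy with a Markov policy that has the same stagewise state-action distributions (see also Puterman, 1994, Theorem 5.5.1). In our setting $(z^t,h^t)$ plays the role of their state, and $e^t$ plays the role of an action chosen by the rest of the system. Condition (2) says that a single Markov replacement, namely $\mu^t$, serves for all policies of agent $i$.

## 6. Conclusion and Discussion

Influence-based abstraction is lossless because the game and the IALM start from the same local distribution and satisfy the same recursion (5). D-separation is used once, to average (6), and optimization enters only in the last line.

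The argument never uses that $D^{t+1}$ is a list of variables, so it also covers any recursively updated summary that satisfies (2). Nor does it start from a final stage. If (2) holds for all $t$ and $\gamma<1$, the same termwise comparison proves the theorem for an infinite horizon.
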